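# ON THE RISK OF ESTIMATING UNIMODAL DENSITIES IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Consider the densities on $\mathbb R^d$, $d\ge2$, which are mixtures of uniform distributions on origin-symmetric convex bodies, are bounded by $H$ and vanish outside a given symmetric convex body of volume $L$, with $HL\ge2$. We prove that for fixed $d$ and $HL$ the minimax $\mathbb L^1$-risk has exact order
$$n^{-5/18}\quad\text{if } d=2,\qquad\qquad n^{-2/(d+5)}\quad\text{if } d\ge3 .$$
The bounds are nonasymptotic. They also give the dependence on $HL$, within a constant if $d=2$ and within a power of $\log(HL+1)$ if $d\ge3$. The same rates hold for mixtures of arbitrarily many log-concave densities whose means, covariances and inverse covariances obey a fixed, large enough bound. In contrast with dimension one, no histogram with fixed bins is optimal: linear estimators cannot improve on $n^{-1/(d+2)}$. In the plane, for fixed $HL$, a polynomial-time estimator attains the optimal rate.

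*AMS subject classifications.* Primary 62G07; secondary 62C20, 41A46.
*Key words and phrases.* Multivariate unimodality, minimax risk, metric entropy, log-concave mixtures, histograms.

## 1. Introduction

Birgé (1987a, b) determined within a factor ten the minimax $\mathbb L^1$-risk for decreasing densities bounded by $H$ on an interval of length $L$. If $S=\log(HL+1)\ge1.3$ and $n\ge39S$, it is of order $(S/n)^{1/3}$, and a histogram with fixed bins attains it. Biau and Devroye (2003) obtained a similar theory for densities which decrease in each coordinate, a notion tied to a choice of axes.

There is a classical notion which needs no axes. A symmetric density on the line decreases away from 0 exactly when it is a mixture of uniform densities on symmetric intervals. Replacing intervals by convex bodies gives the *central convex unimodal* densities [Sherman (1955), Dharmadhikari and Jogdeo (1976), Kanter (1977)]. They include the symmetric densities with convex level sets of Anderson (1955) and, unlike these, are closed under mixing and convolution. We know of no previous determination of their minimax risk.

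Earlier work concerns densities with convex level sets [Hartigan (1987), Polonik (1998)] and log-concave densities. For the latter, Diakonikolas, Kane and Stewart (2017) obtained the upper bound $n^{-2/(d+5)}$ and Kur, Dagan and Rakhlin (2019) the optimal rate $n^{-2/(d+4)}$, both up to logarithms. Bounds for mixtures of $k$ log-concave densities, such as the univariate ones of Compton and Li (2026), deteriorate as $k$ grows. Here the mixing measure may have any support.

Let $\Omega$ be an origin-symmetric convex body of volume $L$. We write $\Theta(\Omega,H)$ for the set of probability densities
$$f=\int 1_K\,d\nu(K),\qquad f(0)\le H,\tag{1.1}$$
where $\nu$ is a measure on the origin-symmetric convex bodies $K\subset\Omega$. Note that $f(0)$ is both the maximum of $f$ and the total mass of $\nu$. Put $V=HL$, $S=\log(V+1)$ and, for $n$ i.i.d. observations,
$$R_n=\inf_{\hat f_n}\ \sup_{f\in\Theta(\Omega,H)}\mathbb E_f\int|\hat f_n-f| .$$
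The letters $c,C$ denote positive constants depending only on $d$, and $\asymp$ denotes equality up to such constants. For $2\le V\le n$ we shall prove
$$R_n\asymp (V/n)^{5/18}\qquad\text{if } d=2,\tag{1.2}$$
$$c\,(V/n)^{1/4}\le R_n\le C\,(VS^3/n)^{1/4}\qquad\text{if } d=3,\tag{1.3}$$
$$R_n\asymp (V/n)^{2/(d+5)}\qquad\text{if } d\ge4\text{ and } n\ge VS^9 .\tag{1.4}$$

The three cases differ in nature. For $d\ge4$, standard entropy tools suffice, and the lower bound only needs perturbations with disjoint supports. For $d=2$ that construction gives $n^{-2/7}$, which is too small. The right order comes from bodies whose boundaries cross, so that many perturbations overlap. The case $d=3$ is critical. General theorems on convex hulls then lose a logarithm, and for general sets this loss is unavoidable [Gao (2001)]. We show that it does not occur for convex bodies.

Sections 2 and 3 contain the entropy bounds, Sections 4 and 5 the risk bounds, and Section 6 the results on histograms.

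## 2. Entropy of mixtures of convex sets

Let $\operatorname{Ent}(\varepsilon,A)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ covering $A$. A subscript $p$ indicates the $\mathbb L^p$-norm. For sets containing 0,
$$\operatorname{Ent}\Big(\sum\varepsilon_i,\sum A_i\Big)\le\sum\operatorname{Ent}(\varepsilon_i,A_i).\tag{2.1}$$
We use three known results.

**(A)** The compact convex subsets of a fixed ball have entropy at most $C\varepsilon^{-(d-1)/2}$ for the Hausdorff distance [Bronshtein (1976)]. Their indicators therefore have $\mathbb L^2$-entropy at most $C\varepsilon^{-(d-1)}$, even with bracketing [van der Vaart and Wellner (1996), Corollary 2.7.9].

**(B)** In a Hilbert space,
$$\varepsilon\operatorname{Ent}^{1/2}(\varepsilon,\operatorname{conv}A)\le C\int_0^{\operatorname{diam}A}\operatorname{Ent}^{1/2}(t,A)\,dt .$$
This combines the inequalities of Sudakov and Dudley [Ledoux and Talagrand (1991), Theorems 3.18 and 11.17]. See Carl, Kyrezi and Pajor (1999) for the general theory.

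**(C)** The minimax $\mathbb L^1$-risk over a set $A$ of densities is at most $C\varepsilon+C[(1+\operatorname{Ent}_1(\varepsilon,A))/n]^{1/2}$ for every $\varepsilon>0$ [Yatracos (1985)].

Let $B$ be the unit ball. Let $\mathcal C_d$ be the closed convex hull in $\mathbb L^1$ of the indicators of convex subsets of $B$, the empty set included. Define
$$\alpha=8/5\ \text{ if } d=2,\qquad \alpha=(d+1)/2\ \text{ if } d\ge3,\qquad \rho=1/(2+\alpha).$$
Thus $\rho$ is the exponent in (1.2)–(1.4).

**THEOREM 1.** *For $d\ge2$ and $\varepsilon>0$, $\operatorname{Ent}_1(\varepsilon,\mathcal C_d)\le C\varepsilon^{-\alpha}$.*

PROOF. We may assume $\varepsilon\le1$. On $B$ we have $\|\cdot\|_1\le C\|\cdot\|_2$.

Let $d=2$, and let $\Pi_m$ be the orthogonal projection on the step functions of the regular $m\times m$ partition of $[-1,1]^2$. The boundary of a convex set meets at most $Cm$ cells, so $\|(I-\Pi_m)1_K\|_2\le Cm^{-1/2}$. By (A), the integral in (B) for these functions is at most $Cm^{-1/4}$. Hence
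$$\operatorname{Ent}_2(\varepsilon/2,(I-\Pi_m)\mathcal C_2)\le Cm^{-1/2}\varepsilon^{-2}.$$
The image under $\Pi_m$ of a ball of radius $2\varepsilon$ is covered by $9^{m^2}$ balls of radius $\varepsilon/2$. With $m=\lceil\varepsilon^{-4/5}\rceil$ we get
$$\operatorname{Ent}_2(\varepsilon,\mathcal C_2)\le\operatorname{Ent}_2(2\varepsilon,\mathcal C_2)+C\varepsilon^{-8/5},$$
and iteration gives the result.

Let $d\ge4$. Take a maximal set of indicators of convex subsets of $B$ which is $\varepsilon^{1/2}$-separated in $\mathbb L^2$. It is an $\varepsilon$-net of the indicators in $\mathbb L^1$, so every element of $\mathcal C_d$ is within $\varepsilon$ of its convex hull. For this finite set the integral in (B) is at most
$$C\int_0^C\max(t,\varepsilon^{1/2})^{-(d-1)/2}dt\le C\varepsilon^{(3-d)/4}.\tag{2.2}$$
Its convex hull thus has entropy at most $C\varepsilon^{(3-d)/2-2}=C\varepsilon^{-\alpha}$.

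The case $d=3$ is Proposition 1 below with $N=1$. □

## 3. The critical dimension

To follow the dependence on $V$ later, we need a slightly more general statement.

**PROPOSITION 1.** *Let $d=3$, let $\Lambda_1,\dots,\Lambda_N$ be linear maps of norm at most 1 from $\mathbb L^2(B)$ to a Hilbert space, and put $\lambda=\log(2N)$. Then for all $\varepsilon>0$*
$$\operatorname{Ent}\Big(\varepsilon,\operatorname{conv}\bigcup_e\Lambda_e\mathcal C_3\Big)\le C\lambda^3\varepsilon^{-2}.$$

A piece of smooth surface of width $r$ lies in a plate of thickness $r^2$. We give each plate a mass measuring how much surface the mixture puts there, and show that these masses decay geometrically from one scale to the next. The decomposition is modelled on the curvelets of Candès and Donoho (2004). The counting follows ideas of Cohen, DeVore, Petrushev and Xu (1999) and Cohen, Dahmen, Daubechies and DeVore (2001) for wavelet trees.

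PROOF. *Step 1: reduction to graphs.* For a convex set $K$ and a vector $z\ne0$,
$$1_K=1_{K+\mathbb R_+z}+1_{K-\mathbb R_+z}-1_{K+\mathbb Rz},$$
as one checks on each line parallel to $z$. Apply this with the three coordinate vectors to a nonempty compact convex $K\subset B$. Then $1_K$ is a signed sum of 27 indicators of sets $K+D$, where $D$ is a product of lines and half-lines.

For each $D$, fix an orthant contained in $D$ and orthonormal coordinates $(x,t)\in\mathbb R^2\times\mathbb R$ with $t$ along its diagonal. Suppose $D\neq\mathbb R^3$. The set $K+D$ meets $B$, is stable under addition of the cone $\{t\ge\sqrt2|x|\}$, and lies in a half-space $\{\pm z_i\ge-1\}$ of the original coordinates. It therefore equals $\{t\ge u(x)\}$ for a convex 2-Lipschitz function $u$ with $|u(0)|<2$. If $D=\mathbb R^3$, the function $u=-1$ gives the same indicator on $B$.

We absorb the signs and rotations into the $\Lambda_e$, which multiplies $N$ and the size of the functions by 27. By approximation it is enough to cover the vectors
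$$\int\Lambda_e1\{t\ge u(x)\}\,d\pi(e,u),$$
where $\pi$ has finite support and mass at most 1, and each $u$ is smooth.

Fix a real even Schwartz function $\chi$ whose Fourier transform equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\Phi(s)=\int_{-\infty}^s\chi$ and $\psi(s)=\Phi(s)-\Phi(s/4)$. Then $\psi$ is a Schwartz function with spectrum in $\{\frac18\le|\sigma|\le1\}$. With an $\mathbb L^2$-error at most $C2^{-J}$, we may replace $1\{s\ge0\}$ by
$$\Phi(4^Js)=\Phi(s)+\sum_{j=1}^J\psi(4^js).$$
By (A), applied to truncated epigraphs, the functions $u$ have entropy at most $C/\varepsilon$ for the uniform norm on $[-1,1]^2$. By (B), the contribution of $\Phi(t-u(x))$ then has entropy at most $C\lambda\varepsilon^{-2}$. It remains to cover, with bounds independent of $J$, the vectors
$$F=\int\Lambda_e\sum_{j=1}^J\psi\big(4^j(t-u(x))\big)\,d\pi(e,u).\tag{3.1}$$

*Step 2: curvature.* Consider the dyadic subsquares of $Q_0=[-1,1)^2$. A square of generation $i$ is $Q=x_Q+rQ_0$ with $r=2^{-i}$. Its parent is $\hat Q$, and $Q^*=x_Q+4rQ_0$. Define
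$$k_u(Q)=\max_{Q\subset Q'\subset Q_0}\frac1{|Q'^*|}\int_{Q'^*}(1+\Delta u),$$
the maximum being over dyadic squares. Then $1\le k_u(\hat Q)\le k_u(Q)\le4k_u(\hat Q)$, and $k_u(Q_0)\le2$ by the divergence theorem.

If $u_Q$ is the affine function tangent to $u$ at $x_Q$, then
$$0\le u-u_Q\le Ck_u(Q)r^2\qquad\text{on }Q.\tag{3.2}$$
Indeed, by convexity, the radial derivative of $u-u_Q$ is at least $(u-u_Q)/|x-x_Q|$. The divergence theorem then bounds the mean of $u-u_Q$ by $Ck_u(Q)r^2$ on each circle about $x_Q$ of radius at most $4r$. Finally, the value at $x\in Q$ is at most the mean over the disc of radius $2r$ about $x$.

Put $W_u(x)=\sup_{Q\ni x}k_u(Q)^{3/4}$ and $w_u(Q)=\int_QW_u$. For $h>k_u(Q)$, the set $Q\cap\{W_u>h^{3/4}\}$ is covered by subsquares of $Q^*$ on which $1+\Delta u$ has mean larger than $h$. By the Hardy–Littlewood inequality its area is at most $Ck_u(Q)|Q|/h$. Integration in $h$ gives
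$$k_u(Q)^{3/4}|Q|\le w_u(Q)\le Ck_u(Q)^{3/4}|Q|.$$
Each child of a square thus carries at least a fixed fraction of its weight. So, for an absolute constant $\zeta<1$,
$$w_u(Q)\le\zeta\,w_u(\hat Q),\qquad w_u(Q_0)\le C.\tag{3.3}$$

*Step 3: plates and their masses.* Fix an integer $m\ge0$, and consider generations $i\le J+m$. On a square $Q$ put $\delta=4^mr^2$ and $y=(x-x_Q)/r$. A *plate* is a quadruple $T=(e,Q,p,q)$ with $p\in\mathbb Z^2$ and $q\in\mathbb Z$. It carries the affine function $\ell_T(x)=\delta(q+p\cdot y)$.

Whenever $k_u(Q)\le4^m$, define the plate $T(e,u,Q)$ by rounding to integers the coefficients of $u_Q/\delta$ in the variable $y$. By (3.2), $|u-\ell_T|\le C\delta$ on $Q$. At most $CN$ plates of generation 0 can occur; we call them roots.

The plate $T(e,u,\hat Q)=(e,\hat Q,\hat p,\hat q)$ is then defined too. Comparing the two affine functions on $Q$ gives
$$\hat p=p/2+O(1),\qquad \hat q=q/4-p\cdot o/2+O(1),\tag{3.4}$$
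where $o\in\{\pm\frac12\}^2$ is the position of $Q$ in $\hat Q$. We call $T(e,u,Q)$ a successor of $T(e,u,\hat Q)$. By (3.4), each plate has at most $C$ possible successors, from a list independent of $u$.

The linear map in (3.4) contracts the $\ell^1$-norm by the factor $3/4$. Call two plates *neighbours* if they have the same $e$ and $Q$ and their vectors $(p,q)$ are within $\ell^1$-distance $C_1$. For a large enough constant $C_1$, if $T(e,u,Q)$ and $T(e,u',Q)$ are neighbours, then so are $T(e,u,\hat Q)$ and $T(e,u',\hat Q)$.

For a plate $T$ on $Q$ define
$$a(T)=\int w_u(Q)\,1\{k_u(Q)\le4^m,\ T(e,u,Q)=T\}\,d\pi(e,u).$$
Let $\bar a(T)$ be the sum of $a$ over the neighbours of $T$, including $T$. From now on we only consider the finitely many plates with $a(T)>0$. The property of neighbours and (3.3) give
$$\bar a(T(e,u,Q))\le\zeta\,\bar a(T(e,u,\hat Q)).\tag{3.5}$$
For every function $\Gamma\ge0$,
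$$\sum_Ta(T)\Gamma(\bar a(T))=\iint_{Q_0} W_u(x)\sum_{Q\ni x,\ k_u(Q)\le4^m}\Gamma\big(\bar a(T(e,u,Q))\big)\,dx\,d\pi .$$
By (3.5), the arguments of $\Gamma$ in the inner sum decrease at least geometrically. Hence, for all $\tau>0$,
$$\sum_{\bar a\le\tau}a\bar a\le C\tau,\qquad\sum_{\tau/N<\bar a\le\tau}a\le C\lambda,\qquad\sum_{\bar a>\tau}a\,\bar a^{-1/2}\le C\tau^{-1/2}.\tag{3.6}$$

We also need
$$\sum_{\bar a>\tau}(\bar a/\tau)^{1/2}\le C/\tau.\tag{3.7}$$
Let $C_2$ bound the number of neighbours of a plate, and put $\tau'=\tau/C_2$ and $\Sigma=\sum_{a>\tau'}a^{1/2}$. If $\bar a(T)>\tau$ or $a(T)>\tau'$, the neighbour $T'$ of $T$ with largest mass satisfies $a(T')>\tau'$ and $\bar a(T)\le C_2a(T')$. The sum of $\bar a^{1/2}$ over all such $T$ is therefore at most $C\Sigma$. By the Cauchy–Schwarz inequality and (3.6),
$$\Sigma^2\le\Big(\sum_{a>\tau'}a\,\bar a^{-1/2}\Big)\Big(\sum_{a>\tau'}\bar a^{1/2}\Big)\le C\tau^{-1/2}\,\Sigma .$$
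Thus $\Sigma\le C\tau^{-1/2}$, which proves (3.7).

*Step 4: almost orthogonality.* Call $M(y,s)$ an *atom* if it is a Schwartz function on $\mathbb R^2\times\mathbb R$, its spectrum in $s$ lies in $\{\frac18\le|\sigma|\le1\}$, and
$$\iint(1+s^2)\,|(1-\Delta_y)M|^2\,dy\,ds\le1.\tag{3.8}$$
For fixed $m$ and a fixed atom, put
$$G_T=\Lambda_e\Big[1_Q(x)\,(r^2\delta)^{-1/2}M\big(y,(t-\ell_T(x))/\delta\big)\Big],$$
functions being restricted to $B$ before $\Lambda_e$ is applied. Then $\|G_T\|\le1$, and
$$\Big\|\sum c_TG_T\Big\|^2\le CN\sum c_T^2 .\tag{3.9}$$

It suffices to prove (3.9) for a single $e$, without the factor $N$, for the bracketed functions in $\mathbb L^2(Q_0\times\mathbb R)$. Generations differing by at least 2 have disjoint spectra in $t$, and different squares of one generation are disjoint. So we only need to treat one square.

Put $M_p(y,s)=\sum_qc_{pq}M(y,s-q)$. The function $\sum_pM_p(y,s-p\cdot y)$ has Fourier transform $\sum_p\hat M_p(\xi+\sigma p,\sigma)$. Moreover $\sum_p(1+|\xi+\sigma p|^2)^{-2}\le C$ for $|\sigma|\ge\frac18$. By the Cauchy–Schwarz inequality, its squared norm is at most $C\sum_p\|(1-\Delta_y)M_p\|_2^2$. A second application, with $\sum_q(1+(s-q)^2)^{-1}\le C$ and (3.8), bounds this by $C\sum c_{pq}^2$.

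*Step 5: counting.* Let $\mathcal A(m,M)$ be the set of all vectors $\sum c_TG_T$ with $|c_T|\le a(T)$, as $\pi$ varies. We claim that for all $\tau>0$
$$\operatorname{Ent}(C\tau^{1/2},\mathcal A(m,M))\le C\lambda^3/\tau.\tag{3.10}$$
Call a plate light if $\bar a\le\tau/N$, heavy if $\bar a>\tau$, and intermediate otherwise.

We discard the light plates. By (3.6) and (3.9), the squared error is at most $C\tau$.

There are at most $C/\tau$ heavy plates by (3.7). By (3.5), each is a root or a successor of a heavy plate. We can describe their set by listing its roots and then, for each plate reached, saying which successors are heavy. This leaves at most $\exp(C\lambda/\tau)$ possible sets.

We round the heavy coefficients towards 0 to numbers $n_T\tau/N$, $n_T\in\mathbb Z$. By (3.9), the squared error is at most $C\tau$. By (3.7), $\sum\log(2+|n_T|)\le C\lambda/\tau$. Since $\sum_{k\in\mathbb Z}(2+|k|)^{-3}<1$, at most $\exp(C\lambda/\tau)$ integer vectors satisfy this inequality.

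By (3.5), each intermediate plate is reached from a root or a heavy plate in at most $C\lambda$ steps. It thus belongs to a list of size $n_0\le(2N)^C(1+1/\tau)$ determined by the heavy set. We use Maurey's sampling argument. By (3.6), the intermediate part of the sum is the expectation of a random vector with values 0 and $\pm C\lambda G_T$. Let $n_1=\lfloor\lambda^2/\tau\rfloor$. If $n_1=0$, we discard this part, with squared error at most $C\tau$. Otherwise, some average of $n_1$ of these values has squared error at most $C\lambda^2/n_1\le C\tau$. The number of such averages is at most
$$\binom{2n_0+n_1}{n_1}\le\exp(C\lambda n_1)\le\exp(C\lambda^3/\tau).$$
This proves (3.10).

*Step 6: expansion of $F$.* Fix $u$ and $j\ge1$. Call a square of generation $i$ admissible if $k_u(Q)\le4^{i-j}$. The square $Q_0$ is not admissible, children of admissible squares are admissible, and all small squares are admissible since $u$ is smooth.

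By telescoping, $\psi(4^j(t-u))$ is the sum over admissible $Q$ of
$$1_Q\big[\psi(4^j(t-u_Q))-\psi(4^j(t-u_{\hat Q}))\big],\tag{3.11}$$
where the second term is omitted if $\hat Q$ is not admissible.

Put $m=i-j\ge0$, so that $\delta=4^{-j}$. Let $T=T(e,u,Q)$, $s=(t-\ell_T(x))/\delta$ and $\beta=4^{-m}k_u(Q)\le1$. The bracket in (3.11) is $\psi(s-v(y))-\psi(s-v'(y))$, where $v$ and $v'$ are affine with bounded coefficients. By (3.2), the coefficients of $v-v'$ are $O(\beta)$. When the second term is omitted, $\beta>1/4$.

In both cases, the Taylor series of the entire function $\psi$ writes the bracket as a combination of the functions $y^\iota\psi^{(l)}(s)$, $|\iota|\le l$, with coefficients bounded by $\beta C^{l+1}/l!$. Let $\varphi$ be a fixed smooth cutoff equal to 1 on $Q_0$. For a suitable constant $C_3$, each
$$M_{l\iota}=C_3^{-l-1}\varphi(y)\,y^\iota\,\psi^{(l)}(s)$$
is an atom. Also, because $k_u(Q)\le4^m$,
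$$(r^2\delta)^{1/2}\beta=2^{-m}r^2k_u(Q)\le2^{-m/2}r^2k_u(Q)^{3/4}\le2^{-m/2}w_u(Q).$$
Integrating with respect to $\pi$, we find
$$F\in\sum_{m,l,\iota}\omega_{ml}\,\mathcal A(m,M_{l\iota}),\qquad\omega_{ml}=2^{-m/2}C^{l+1}/l! .$$
By (3.10), each summand has entropy at most $C\lambda^3\omega_{ml}\varepsilon^{-2}$ at radius $\varepsilon\omega_{ml}^{1/2}$. Since $\sum_{m,l,\iota}\omega_{ml}^{1/2}<\infty$, (2.1) completes the proof. □

## 4. Upper bounds for the risk

Linear changes of variable preserve $R_n$ and $V$. By John's theorem we may assume $d^{-1/2}B\subset\Omega\subset B$, so that $H\asymp V$. For $j\ge0$, let $\mathcal K_j$ be the set of convex bodies with $0\in K\subset B$ and $2^{-j-1}<|K|/|B|\le2^{-j}$.

**LEMMA 1.** *There are $N_j$ ellipsoids of volume at most $C2^{-j}$ such that each $K\in\mathcal K_j$ lies in one of them. Here $\log N_j\le C(j+1)$, and $N_j\le C2^j$ if $d=2$.*

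PROOF. John's theorem gives $z+d^{-1}AB\subset K\subset z+AB$ for some vector $z$ and matrix $A$. Since $0\in K$, we have $K\subset2AB$. Also $\|A\|\le d$ and $|\det A|\asymp2^{-j}$, so the singular values of $A$ exceed $c2^{-j}$. Rounding the entries of $A$ to multiples of $c'2^{-j}$, with $c'$ small, changes the ellipsoid $AB$ by a factor at most 2. This proves the first bound.

If $d=2$, round the semi-axes $a_1\ge a_2$ up to powers of 2, and round the direction to within $a_2/a_1$. A bounded dilate of the resulting ellipse contains $K$. For each $a_1$ there are boundedly many values of $a_2$ and at most $Ca_1/a_2\le C2^ja_1^2$ directions. Summing over the dyadic values $a_1\le C$ gives $C2^j$. □

**THEOREM 2.** *If $2\le V\le n$, then*
$$R_n\le\begin{cases}C(V/n)^{5/18},&d=2,\\ C(VS^3/n)^{1/4},&d=3,\\ C(V/n)^{2/(d+5)}+C(VS/n)^{1/4},&d\ge4.\end{cases}$$

PROOF. Since $\int f=1$ and $f(0)\le H$, the measure in (1.1) satisfies $\nu(\mathcal K_j)\le\nu_j=C\min(V,2^j)$. So $f\in\sum_j\mathcal F_j$, where $\mathcal F_j$ is $\nu_j$ times the closed convex hull of 0 and the indicators of $\mathcal K_j$. Put $\eta_j=\min(2^j/V,V/2^j)$, so that $\nu_j^22^{-j}\le CV\eta_j$. We show that for $\varepsilon\le1$
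$$\operatorname{Ent}_1(C\varepsilon,\mathcal F_j)\le\begin{cases}CV\eta_j^{3/5}\varepsilon^{-8/5},&d=2,\\ CV\eta_j(j+1)^3\varepsilon^{-2},&d=3,\\ CV\eta_j\big[\varepsilon^{-\alpha}+(j+1)\varepsilon^{-2}\big],&d\ge4.\end{cases}\tag{4.1}$$
For each ellipsoid $E$ of Lemma 1, let $\mathcal C(E)$ be the affine copy of $\mathcal C_d$ on $E$. Every element of $\mathcal F_j$ is a sum $\sum_E\mu_Ef_E$ with $f_E\in\mathcal C(E)$, $\mu_E\ge0$ and $\sum\mu_E\le\nu_j$.

Let $d=2$. As $\mathcal C(E)$ is convex and contains 0, we may round each $\mu_E$ up to a multiple of $\nu_j/N_j$. There are at most $8^{N_j}$ resulting vectors, each with sum at most $2\nu_j$. For $t\le1$, cover each $\mathcal C(E)$ with accuracy $t|E|$ by Theorem 1. This gives
$$\operatorname{Ent}_1\big(Ct\min(1,V2^{-j}),\mathcal F_j\big)\le C2^jt^{-8/5}.$$
For $t>1$ the same bound holds, using the single centre 0. This implies (4.1).

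Let $d=3$. The change of variable taking $\mathcal C_3$ to $\mathcal C(E)$ has norm at most $C2^{-j/2}$ in $\mathbb L^2$. So (4.1) follows from Proposition 1 with $N=N_j$.

Let $d\ge4$. By (A) and Lemma 1, the indicators of $\mathcal K_j$ have $\mathbb L^2$-entropy at most $C(j+1)+Ct^{-(d-1)}$ at radius $t2^{-j/2}$. Replace them by a maximal $(\varepsilon2^{-j})^{1/2}$-separated subset. This moves the elements of $\mathcal F_j$ by at most $C\varepsilon$ in $\mathbb L^1$. As in (2.2), the integral in (B) for this subset together with 0 is at most $C2^{-j/2}[(j+1)^{1/2}+\varepsilon^{(3-d)/4}]$. This gives (4.1).

Now apply (4.1) with $\varepsilon\eta_j^{1/(2d)}$ in place of $\varepsilon$, and sum by (2.1). In the three cases, $\operatorname{Ent}_1(C\varepsilon,\Theta(\Omega,H))$ is at most
$$CV\varepsilon^{-8/5},\qquad CVS^3\varepsilon^{-2},\qquad CV(\varepsilon^{-\alpha}+S\varepsilon^{-2}).$$
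The theorem follows from (C) and the trivial bound $R_n\le2$. □

REMARKS.

(i) If $d\ge4$ and $n\ge VS^9$, then $(VS/n)^{1/4}\le(V/n)^{2/9}\le(V/n)^{2/(d+5)}$. This gives the upper bound in (1.4).

(ii) The proof uses $0\in K$, but not the symmetry of $K$.

The estimators given by (C) require a search through a very large net. In the plane there is a simpler choice. Let $\mathcal G$ be $H$ times the convex hull of 0 and the indicators of convex polygons with vertices in $n^{-1}\mathbb Z^2\cap[-1,1]^2$. Let $P_n$ be the empirical measure, and let $\tilde f_n$ minimize $\int g^2-2P_ng$ over $\mathcal G$ to within $CH^2/n$.

**PROPOSITION 2.** *If $d=2$, the risk of $\tilde f_n$ on $\Theta(\Omega,H)$ is at most $C_Vn^{-5/18}$, where $C_V$ depends only on $V$. Such an estimator can be computed with a number of arithmetic operations polynomial in $n$.*

PROOF. Each $K$ differs from a grid polygon by area at most $C/n$. So there is $f^*\in\mathcal G$ with $\|f-f^*\|_2^2\le CH^2/n$. If $P$ is the law with density $f$, it follows that
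$$\|\tilde f_n-f\|_2^2\le CH^2/n+2(P_n-P)(\tilde f_n-f^*).$$
Splitting with $\Pi_m$, we bound the last term by $2Z_1\|\tilde f_n-f^*\|_2+4HZ_2$. Here $Z_1$ is the $\mathbb L^2$-norm of the centred regular histogram, so $\mathbb EZ_1^2\le m^2/n$, and
$$Z_2=\sup_K|(P_n-P)(I-\Pi_m)1_K| ,$$
the supremum being over grid polygons.

A bracket $[g,g']$ for $1_K$ gives the bracket $[g-\Pi_mg',\,g'-\Pi_mg]$ for $(I-\Pi_m)1_K$. The functions in $Z_2$ are bounded by 1 and have $\mathbb L^2(P)$-norm less than $\sigma=C_Vm^{-1/2}$. By (A), their bracketing integral up to $\sigma$ is at most $\mathcal J=C_Vm^{-1/4}$. Lemma 3.4.2 of van der Vaart and Wellner (1996) states that
$$\mathbb EZ_2\le Cn^{-1/2}\mathcal J\,\big(1+\mathcal J\sigma^{-2}n^{-1/2}\big).$$
With $m=\lceil n^{2/9}\rceil$ we obtain $\mathbb E\|\tilde f_n-f\|_2^2\le C_Vn^{-5/9}$, and the risk bound follows.

The required accuracy is reached after $n$ steps of the algorithm of Frank and Wolfe (1956). Each step maximizes $P_n(K)-\int_Kg$ over grid polygons, $g$ being the current iterate. Almost surely no observation lies on a segment joining grid points. The criterion is then additive over the fan of triangles issued from the lowest vertex of $K$. Fix this vertex and order the other grid points by angle. Convexity becomes a condition on consecutive edges, so dynamic programming on the last edge finds the maximum in polynomial time [compare Hartigan (1987)]. □

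## 5. Lower bounds

We now normalize so that $\Omega\supset[-2d-11,2d+11]^d$ and $L\le C$. Write points as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Given an integer $N\ge1$, put $r=1/N$ and divide $[-1,1]^{d-1}$ into cubes $Q$ with centres $x_Q$ and side $2r$. Fix a smooth function $\phi\ne0$, supported in $(-1,1)^{d-1}$, with $0\le\phi\le\frac18$ and Hessian of norm at most 1.

Let $P=N$ if $d=2$ and $P=1$ if $d\ge3$; this is the number of slopes. For integers $0\le p<P$ and $0\le q<N^2$, put
$$u_{pq}(x)=d+2-|x|^2/2+rpx_1+r^2q .$$
Let $Z=\lfloor V^{1/(d-1)}\rfloor$, and for $z\in\{0,\dots,Z-1\}^{d-1}$ let $A_z(x,t)=((x+2tz)/Z,\,t)$. Given signs $\theta_T=\pm1$ indexed by $T=(z,p,q,Q)$, define
$$h_{zpq}(x)=r^2\sum_Q\theta_T\,\phi\Big(\frac{x-x_Q}r\Big),\qquad u^+=u_{pq}+h_{zpq},\qquad u^-=u_{pq}+\frac{r^2}2-h_{zpq}.$$
On $[-1,1]^{d-1}$ both $u^\pm$ are concave, with values in $[2,d+5]$. Therefore
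$$K^\pm_{zpq}=A_z\big\{(x,t):x\in[-1,1]^{d-1},\ -u^\pm(-x)\le t\le u^\pm(x)\big\}$$
are symmetric convex bodies in $\Omega$, of volume at most $C/V$. The sum of the two volumes does not depend on $\theta$. Bodies with different $z$ are disjoint in the region $|t|\ge2$.

With $M=PN^2$, set
$$f_\theta=b'1_\Omega+\frac bM\sum_{z,p,q}\big(1_{K^+_{zpq}}+1_{K^-_{zpq}}\big).$$
We choose the constant $b=b(d)\le1/(4L)$ so small that the second term has integral at most $\frac12$. We then choose $b'\in[1/(2L),1/L]$ so that $\int f_\theta=1$. As $f_\theta(0)\le1/L+2bV\le H$, we have $f_\theta\in\Theta(\Omega,H)$.

**THEOREM 3.** *If $d\ge2$ and $2\le V\le n$, then $R_n\ge c(V/n)^\rho$.*

PROOF. Almost everywhere $f_\theta=f_0+\sum_T\theta_Tg_T$, with $f_0$ independent of $\theta$. The function $g_T$ is even, and for $t>0$
$$g_T(A_z(x,t))=\frac bM\,g\Big(\frac{x-x_Q}r,\frac{t-u_{pq}(x)}{r^2}\Big),$$
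where
$$2g(y,s)=1\{|s|<\phi(y)\}-1\{|s-\tfrac12|<\phi(y)\}.$$
The number $k$ of indices $T$ and the common value $\gamma$ of $\|g_T\|_2^2$ satisfy
$$k\asymp VMr^{1-d},\qquad\gamma\asymp r^{d+1}/(VM^2),\qquad k\gamma\asymp r^2/M.\tag{5.1}$$
At most $P=Mr^2$ of the $g_T$ are nonzero at any point, so $\sum g_T^2\le Ck\gamma$. For independent uniform signs, Khinchine's inequality gives
$$\mathbb E\|f_\theta-f_0\|_1\ge c\int\Big(\sum g_T^2\Big)^{1/2}\ge c(k\gamma)^{-1/2}\int\sum g_T^2=c(k\gamma)^{1/2}.\tag{5.2}$$

Next, the Gram matrix $G$ of the $g_T$ satisfies
$$\operatorname{tr}G^2\le Ck\gamma^2.\tag{5.3}$$
For $d\ge3$ it is diagonal. For $d=2$, an off-diagonal entry vanishes unless $T$ and $T'$ have the same $z$ and $Q$, and $l=p'-p\neq0$. The entry is then a fixed multiple of $\gamma\int\Gamma(y,ly+h)\,dy$, where
$$\Gamma(y,v)=\int g(y,s)g(y,s-v)\,ds,\qquad h=q'-q+lx_Q/r .$$
The function $\Gamma$ vanishes outside $[-1,1]^2$ and is Lipschitz in $y$. Moreover $\int\Gamma(y,v)\,dv=0$, because $\int g(y,s)\,ds=0$. Subtracting $\Gamma(-h/l,ly+h)$ from the integrand shows that the entry is $O(\gamma l^{-2})$. For given $T$ and $l$, it is nonzero for at most $2|l|+3$ values of $q'$. Since $\sum_{l\ne0}|l|^{-3}<\infty$, (5.3) follows.

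Because the $g_T$ may overlap, we modify the argument of Assouad (1983). Let $\bar\theta$ be the conditional expectation of $\theta$ given the observations, and $\bar f=f_0+\sum\bar\theta_Tg_T$. The number $\mathbb E|\bar\theta_T|$ is the total variation distance between the laws of the sample given $\theta_T=1$ and given $\theta_T=-1$. As $f_\theta\ge c$ on $\Omega$, changing one sign gives a Kullback–Leibler divergence at most $Cn\gamma$. Convexity and Pinsker's inequality yield $\mathbb E\bar\theta_T^2\le\mathbb E|\bar\theta_T|\le C(n\gamma)^{1/2}$. By (5.3),
$$\mathbb E\|\bar f-f_0\|_2^2=\mathbb E\langle\bar\theta,G\theta\rangle\le\big(\mathbb E|\bar\theta|^2\operatorname{tr}G^2\big)^{1/2}\le C(n\gamma)^{1/4}k\gamma .$$

For any estimator, Jensen's inequality gives $\mathbb E\|\hat f_n-\bar f\|_1\le\mathbb E\|\hat f_n-f_\theta\|_1$. With (5.2), we get
$$2\,\mathbb E\|\hat f_n-f_\theta\|_1\ge\mathbb E\|f_\theta-\bar f\|_1\ge\big[c-C(n\gamma)^{1/8}\big](k\gamma)^{1/2}.$$
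So $R_n\ge c(k\gamma)^{1/2}$ whenever $n\gamma$ is below a small constant.

If $d=2$, (5.1) gives $\gamma\asymp r^9/V$ and $k\gamma\asymp r^5$, and we take $N=\lceil C(n/V)^{1/9}\rceil$. If $d\ge3$, it gives $\gamma\asymp r^{d+5}/V$ and $k\gamma\asymp r^4$, and we take $N=\lceil C(n/V)^{1/(d+5)}\rceil$. □

This completes the proof of (1.2)–(1.4). By (C), it also shows that the order $\varepsilon^{-\alpha}$ in Theorem 1 is exact as $\varepsilon\to0$.

**COROLLARY 1.** *Let $d\ge2$. Consider all mixtures of log-concave densities on $\mathbb R^d$ whose means have norm at most $\beta$ and whose covariance matrices have eigenvalues in $[1/\beta,\beta]$. If $\beta$ exceeds a constant depending on $d$, the minimax $\mathbb L^1$-risk over this class is of exact order $n^{-\rho}$, with constants depending on $d$ and $\beta$.*

PROOF. For $V=2$, the bodies used above contain a fixed ball about 0 and lie in another. So the $f_\theta$ belong to the class for large $\beta$, and the lower bound follows.

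For the upper bound, let the constants depend on $\beta$. All components are bounded by $Ce^{-c|x|}$ [Kim and Samworth (2016), Theorem 2]. Tile $\mathbb R^d$ with cubes of diameter 1, indexed by $z\in\mathbb Z^d$. Write each component as the integral of the indicators of its level sets, which are convex. The restriction of any mixture to cube $z$ then belongs to a translate of $h_z\mathcal C_d$, with $h_z=Ce^{-c|z|}$. Cover this set with accuracy $\varepsilon h_z^{1/2}$. By Theorem 1 and (2.1), the class has entropy at most $C\varepsilon^{-\alpha}$, and (C) applies. □

## 6. Performance of histograms and other linear estimators

An estimator is *linear* if $\hat f_n(x)=n^{-1}\sum_i\kappa(x,X_i)$ for a nonrandom measurable function $\kappa$, which may depend on $n$, $\Omega$ and $H$. Histograms on arbitrary fixed partitions are linear, and so are kernel estimators with nonrandom bandwidths.

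**THEOREM 4.** *Let $d\ge2$ and $V\ge2$. Every linear estimator has maximal risk at least $cn^{-1/(d+2)}$ on $\Theta(\Omega,H)$. A regular histogram has maximal risk at most $C(V^d/n)^{1/(d+2)}$.*

PROOF. Normalize as in Section 4. The regular histogram with $m^d$ cells on $[-1,1]^d$ has bias at most $CH/m$, because the boundary of each $K$ meets at most $Cm^{d-1}$ cells. Its random error has expectation at most $(m^d/n)^{1/2}$. The choice $m=\lceil(V^2n)^{1/(d+2)}\rceil$ proves the second claim.

Now let a linear estimator have maximal risk $R$. We may assume that $R$ is smaller than a suitable constant. Finite risk at $f_0=1_\Omega/L$ implies that $\kappa$ is integrable on $\Omega\times\Omega$. Put $Af(x)=\int\kappa(x,z)f(z)\,dz$, and take all norms on $\Omega$. By Jensen's inequality, $\|Af-f\|_1\le R$ on the class.

The class contains $f_0$ and $(1_\Omega+1_K)/(L+|K|)$ for each symmetric convex body $K\subset\Omega$. Hence $\|A1_K-1_K\|_1\le CR$. On $\Omega$, the function $e_\xi(x)=\cos(\xi\cdot x)$ is a signed mixture of indicators of symmetric slabs, with total weight at most $1+|\xi|$. Therefore
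$$\|Ae_\xi-e_\xi\|_1\le C(1+|\xi|)R,\qquad\int_\Omega e_\xi^2\ge c .$$
Let $m=\lfloor c'/R\rfloor$ with $c'$ small, and put $\Gamma(x,z)=\sum e_\xi(x)e_\xi(z)$, where $\xi$ ranges over $\pi\{1,\dots,m\}^d$. Then
$$\iint_{\Omega\times\Omega}\kappa\,\Gamma\ge cm^d.\tag{6.1}$$
Also $|\Gamma|\le m^d$, and $\|\Gamma(x,\cdot)\|_2\le Cm^{d/2}$ by orthogonality on $[-1,1]^d$.

Fix $x$, draw the sample from $f_0$, and put $Y_i=\kappa(x,X_i)-Af_0(x)$ and $D=D(x)=\mathbb E(\sum Y_i^2)^{1/2}$. The Marcinkiewicz–Zygmund inequality gives $\int_\Omega D\le CnR$. We claim that
$$n\,\mathbb E[Y_1^2;|Y_1|\le4D]\le CD^2,\qquad n\,\mathbb E[|Y_1|;|Y_1|>4D]\le\tfrac43D.\tag{6.2}$$
Assume $D>0$. With probability at least $\frac34$ we have $\sum Y_i^2\le16D^2$. So $U=\min(1,Y_1^2/(16D^2))$ satisfies $3/(4e)\le(\mathbb Ee^{-U})^n\le e^{-n\mathbb EU/2}$, which gives the first bound. The second follows by integrating $\max|Y_i|$ over the disjoint events on which exactly one $|Y_i|$ exceeds $4D$.

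By (6.2), $|\mathbb E\,Y_1\Gamma(x,X_1)|\le CD(x)\,(n^{-1/2}m^{d/2}+n^{-1}m^d)$. Integrate in $x$, and use (6.1) and $\|Af_0\|_1\le1+R$. This gives
$$cm^d\le CR\,(n^{1/2}m^{d/2}+m^d)+Cm^{d/2}.$$
For small $R$, the integer $m$ is large, and we conclude that $m^{d/2}\le CRn^{1/2}$. Hence $R\ge cn^{-1/(d+2)}$. □

## 7. Concluding remarks

— The exponent $1/(d+2)$ equals Birgé's $1/3$ when $d=1$, and is smaller than $\rho$ for all $d\ge2$. Within this family of problems, a fixed histogram is optimal only on the line.

— The parameter $\log(HL+1)$ is also special to the line. Symmetric intervals are nested, and only their scale can vary. In higher dimensions there is room for about $HL$ thin bodies pointing in different directions, and each must be estimated separately.

— We have not determined the right power of $S$ when $d=3$, or when $d\ge4$ and $n<VS^9$. We have not given a polynomial-time optimal estimator for $d\ge3$, and our estimators use the knowledge of $\Omega$ and $H$.
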